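\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\hi}{\overline{\phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When Is State-of-Energy Balancing Optimal for a Flywheel Energy Storage Matrix System with Heterogeneous Friction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers for flywheel energy storage matrix systems commonly keep the states of energy (SOE) of all units equal. This paper asks whether that is the best dispatch when the units have unequal friction. We measure a dispatch law by the SOE margin it needs to track every reference that could be tracked in hindsight within a given SOE window. Power ratings are proportional to capacities, conversion is lossless, and a law may use a preview $H$ and a relative overload $\nu$. Let $\nu$ and the friction rate $\eps$ tend to zero with $\eps/\nu\to0$. For viscous friction we find the limiting optimal margin exactly in three regimes, for every fleet and every partition into balanced groups, in terms of the Lorenz curve of the losses. If $\nu H\to0$, SOE balancing is optimal among all laws, and this also holds for nonlinear friction. If $\nu H\to\infty$ and $\eps H\to0$, the optimal margin can be smaller by a factor of two, and two balanced groups always attain it. If $\eps H\to\infty$, the margin is the distance between two Lorenz curves, whose worst-case order for $k$ groups we determine. Without power ratings, we solve the viscous problem with no preview exactly for every $\eps$.
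\end{abstract}

\section{Introduction}

A flywheel can deliver its stored energy quickly, but it loses that energy continuously through friction. A flywheel energy storage matrix system (FESMS) connects many units, and these generally lose energy at different rates. Its controller has to decide how a requested total power is divided among them.

The usual answer is to keep the state of energy (SOE) of all units equal. Balancing is a standard objective in the distributed control of storage \citep{morstyn,caihu,zhang26}. \citet{liu} studied it for flywheels with heterogeneous friction. They found a common SOE trajectory on which balancing and power tracking hold together, and gave a distributed law that converges to it over a jointly connected network. They motivate balancing by the need to preserve the power capacity of the fleet.

With equal viscous friction rates, and ratings proportional to capacities, balancing is easy to justify: averaging any feasible dispatch gives a balanced one. With unequal friction this argument fails. Moving energy between units changes the total loss, so the distribution of energy is an additional control input. A balanced fleet gives up that input and can follow fewer references. It is therefore not clear that the common SOE trajectory is the right target.

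Earlier work addresses neighbouring questions. Without self-discharge, equalizing the remaining discharge times is optimal for a fleet that only discharges \citep{evans,zachary}. For unequal dissipation rates, \citet{hao} bounded the aggregate flexibility between two single-battery models, and \citet{sanandaji} improved these models by tuning and clustering. Multi-battery approximations appear in \citet{altaha}, and sufficient conditions for realizing an aggregate schedule in \citet{elsaadany}. \citet{li} studied the extra resources that a causal dispatcher needs compared with a clairvoyant one, and \citet{madjidian} showed that readiness for sudden power requests restricts the allocation of energy. We know of no earlier result that identifies the best dispatch law, in this worst-case sense, for unequal self-discharge.

In this paper, we compare laws by the SOE margin needed to track all references that are feasible in hindsight. Time is measured in full discharge times, which are assumed equal for all units. The parameters are the mean friction rate $\eps$, the preview $H$ and the permitted relative overload $\nu$. The main contributions are as follows.
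\begin{itemize}
\item For monotone Lipschitz friction laws whose mean has slopes bounded away from zero, no dispatch law improves on the margin of the common SOE trajectory by more than $O(\sqrt{\eps(1+H)}+\nu(1+H))$ (Theorem~\ref{th1}). This covers centralized and nonlinear laws. It also covers previews of many discharge times when friction and overload are small enough.
\item For viscous friction, as $\nu\to0$ and $\eps/\nu\to0$, we compute the optimal margin for every partition into balanced groups in three regimes of preview (Theorem~\ref{th2}). One group is optimal in the first regime. Two groups are optimal in the second, however large and heterogeneous the fleet is. In the third, the worst-case margin of $k$ groups has order $\min\{1/k,(\log A)/k^2\}$, where $A\ge2$ bounds the ratio of the largest friction rate to the mean.
\item The model of \citet{liu} has no power ratings. In that model an explicit two-group rule is exactly optimal among laws without preview, and balancing can need twice its margin (Theorem~\ref{th3}). Thus it is the power ratings that make balancing optimal.
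\end{itemize}

Section~\ref{secnot} fixes notation and Section~\ref{secmod} formulates the problem. Section~\ref{secmain} proves the lower bounds, constructs the laws and establishes their optimality. Section~\ref{secex} evaluates the formulas on an example, and Section~\ref{seccon} concludes.

\section{Notation}\label{secnot}

Fix weights $w_1,\dots,w_N>0$ with sum one. For $z\in\R^N$, write $\av z=\sum_iw_iz_i$. Products, absolute values, minima and positive parts $z_+$ of vectors are taken entrywise, and $\one$ is the all-ones vector. For an interval $J=[\lo,\hi]$ and $d\ge0$, put $J_d=[\lo-d,\hi+d]$.

A vector is \emph{balanced} if it is a multiple of $\one$. For a partition $\pi$ of $\{1,\dots,N\}$ into groups, it is \emph{$\pi$-balanced} if it is constant on each group. The partition into singletons imposes no restriction.

Trajectories are locally absolutely continuous, and relations involving inputs or derivatives hold almost everywhere. We repeatedly use the following fact: if $e(0)\le d$ and $\dot e\le0$ wherever $e>d$, then $e\le d$ at all times.

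\section{System modeling and problem formulation}\label{secmod}

Unit $i$ has inertia $I_i$, viscous friction coefficient $B_{vi}\ge0$, energy capacity $E_{i\max}$ and power output $P_{i,out}$. As in \citet{liu}, its SOE satisfies
\[
\dot\phi_i=-\frac{2B_{vi}}{I_i}\phi_i-\frac{P_{i,out}}{E_{i\max}},
\]
and power tracking means $\sum_iP_{i,out}=P_{REF}$. We add power ratings to this model.

\begin{Assumption}\label{as1}
The rated power of unit $i$, for charging and discharging, is $E_{i\max}/\tau$, with the same $\tau>0$ for all units.
\end{Assumption}

When friction is negligible, this is exactly the condition under which a balanced fleet can deliver its whole rated power.

Take $\tau$ as the unit of time, suppose that some $B_{vi}$ is positive, and set
\[
w_i=\frac{E_{i\max}}{\sum_jE_{j\max}},\quad
\eps=\tau\sum_iw_i\frac{2B_{vi}}{I_i},\quad
a_i=\frac{2\tau B_{vi}}{\eps I_i},\quad
u_i=-\frac{\tau P_{i,out}}{E_{i\max}},\quad
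r=-\frac{\tau P_{REF}}{\sum_jE_{j\max}}.
\]
Then $a_i\ge0$, $\av a=1$, and the system becomes
\begin{equation}\label{sys}
\dot\phi_i=-\eps f_i(\phi_i)+u_i,\qquad \av u=r,
\end{equation}
with $f_i(s)=a_is$. We call this the \emph{viscous case}. Theorem~\ref{th1} allows more general losses, such as windage. Write $F(z)=\sum_iw_if_i(z_i)$ and $\bar f(s)=F(s\one)$.

\begin{Assumption}\label{as2}
Each $f_i:\R\to\R$ is nondecreasing and Lipschitz. There is $\mu>0$ such that $\bar f(s)-\bar f(s')\ge\mu(s-s')$ for $s\ge s'$.
\end{Assumption}

Fix a window $J=[\lo,\hi]\subseteq[0,1]$ of width $W>0$. All units start at its midpoint $\phi_c$. A trajectory $x$ has inputs $\dot x_i+\eps f_i(x_i)$ and \emph{generates} the reference $\av{\dot x}+\eps F(x)$. If $\phi$ and $x$ generate the same reference, then
\begin{equation}\label{energy}
\frac{d}{dt}\av{\phi-x}=\eps\bigl(F(x)-F(\phi)\bigr).
\end{equation}

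A \emph{schedule} is a trajectory $x:[0,\infty)\to J^N$ with $x(0)=\phi_c\one$ and all inputs in $[-1,1]$. A reference is \emph{admissible} if some schedule generates it. These are the references that a dispatcher with complete foresight can follow inside $J$.

A \emph{law with preview} $H\in[0,\infty]$ assigns to every admissible $r$ a trajectory $\phi$ that starts at $\phi_c\one$ and generates $r$. The restriction of $\phi$ to $[0,t]$ may depend only on the restriction of $r$ to $[0,t+H]$. The law has \emph{overload} $\nu\ge0$ if always $|u_i|\le1+\nu$, and \emph{margin} $d$ if always $\phi_i\in J_d$. It is \emph{$\pi$-balanced} if $\phi(t)$ always is.

\begin{Problem}\label{prob}
Find the infimum $d^*(\pi,H,\nu,\eps)$ of the margins of $\pi$-balanced laws with preview $H$ and overload $\nu$, and construct laws that approach it.
\end{Problem}

\begin{Remark}
A law may use all parameters and states. Lower bounds on $d^*$ therefore apply to every distributed controller that tracks exactly, over any network. We consider \eqref{sys} on all of $\R^N$. A margin is physically available when $J_d\subseteq[0,1]$, so a smaller margin allows a wider window to be offered. The criterion is a form of the price of causality of \citet{li}.
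\end{Remark}

Throughout, $\lambda$ is the maximum of $|f_i(s)|$ over all $i$ and $s\in J_1$. The letter $K$ denotes constants that depend only on $w$, the $f_i$ and $J$, and may change from line to line.

In the viscous case, number the units so that $a_1\le\dots\le a_N$. For $q\in[0,1]$, define
\[
L_\pi(q)=\min\{\av{av}:\ v\in[0,1]^N\text{ is $\pi$-balanced},\ \av v=q\}.
\]
The minimum is attained by filling the groups in increasing order of their weighted mean friction. Hence $L_\pi$ is convex, nondecreasing and piecewise linear, and its slopes are those means. For the partition into singletons we write $L$. This is the Lorenz curve of loss against capacity \citep{marshall}, with vertices at $q_j=w_1+\dots+w_j$. Clearly $L(q)\le L_\pi(q)\le q$. The answers to Problem~\ref{prob} involve three numbers, defined by
\begin{equation}\label{indices}
G=\max_q\bigl(q-L(q)\bigr),\qquad L\bigl(\tfrac12+b\bigr)=\tfrac12,\qquad g(\pi)=\max_q\bigl(L_\pi(q)-L(q)\bigr).
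\end{equation}
They satisfy $0\le g(\pi)\le G=\frac12\av{|a-\one|}<1$ and $0\le b<\frac12$.

\section{Main results}\label{secmain}

We first bound the margin of the common SOE trajectory and prove three lower bounds. We then construct laws that meet these bounds. Assumptions~\ref{as1} and~\ref{as2} are in force unless stated otherwise.

\subsection{Problem solvability}

Define
\[
d_1=\max_{z\in J^N}\bigl|\bar f^{-1}(F(z))-\av z\bigr|.
\]
By monotonicity $\bar f^{-1}(F(z))\in J$, so $d_1\le W$. In the viscous case, $d_1=\max_z|\av{(a-\one)z}|=WG$.

\begin{Lemma}\label{lembal}
The balancing law
\begin{equation}\label{common}
\phi=\psi\one,\qquad \dot\psi=r-\eps\bar f(\psi),\qquad \psi(0)=\phi_c
\end{equation}
has preview $0$, overload $2\lambda\eps$ and margin $d_1$.
\end{Lemma}

\begin{proof}
Let the schedule $x$ generate $r$, and put $e=\psi-\av x$. Then $\dot e=\eps(F(x)-\bar f(\av x+e))$. Since $\bar f(\av x-d_1)\le F(x)\le\bar f(\av x+d_1)$, we obtain $|e|\le d_1$. The inputs are $u_i=r+\eps(f_i(\psi)-\bar f(\psi))$, and $|r|\le1$.
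\end{proof}

\begin{Remark}
In the viscous case, \eqref{common} is the common SOE trajectory of \citet{liu}, and its margin also follows from the outer battery of \citet{hao}. For dissipation rate $\eps c$, that battery has relative capacity $1+\av{|\one-a/c|}$. This equals $1+2G$ at $c=1$, and by linear programming duality its infimum is $1+2b$. Our concern is which of these numbers a dispatch law must pay, and which it can attain.
\end{Remark}

Two of the lower bounds use the fact that a fleet working near its rated power cannot move energy between its units.

\begin{Lemma}\label{lemfreeze}
If a law has overload $\nu$ and margin $1$, then for $s\le t$,
\[
\Bigl\langle\Bigl|\phi(t)-\phi(s)-\one\int_s^tr\Bigr|\Bigr\rangle\le\int_s^t\bigl(2(1+\nu-|r|)+\eps\lambda\bigr).
\]
\end{Lemma}

\begin{proof}
The positive and negative parts of $u-r\one$ have equal means. Their entries are at most $1+\nu-r$ and $1+\nu+r$, respectively. Thus $\av{|u-r\one|}\le2(1+\nu-|r|)$. Now integrate \eqref{sys}.
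\end{proof}

\begin{Lemma}\label{lemlow1}
A law with finite preview $H$, overload $\nu$ and margin $d$ satisfies
\[
d\ge d_1-K\Delta,\qquad \Delta=\sqrt{\eps(1+H)}+\nu(1+H).
\]
\end{Lemma}

\begin{proof}
We may assume $d<d_1$, so $d\le1$. Let $z$ attain $d_1$. After reflecting the SOE about $\phi_c$ and changing the signs of the $f_i$, $u$ and $r$ if necessary, we have
\begin{equation}\label{zchoice}
F(z)=\bar f(\av z+d_1).
\end{equation}
Since $d_1>0$, the vector $z$ is not balanced. Hence $\av z$ has distance $c>0$ from the boundary of $J$. Put
\[
\eta=\sqrt{\eps(1+H)},\qquad \sigma=\frac{\eps}{\eta}=\frac{\eta}{1+H}.
\]
We may assume $\eta\le\frac14$ and $8\lambda\eta\le c$, since otherwise the claim holds by enlarging $K$. In particular, $3\eps\lambda\le\sigma$.

\emph{Step 1: a base reference.} Let $z'=(1-\eta)z+\eta\av z\one$. Let $\zeta$ be a triangular wave with slopes $\pm(1-2\sigma)$, $|\zeta|\le\eta c/4$ and $\zeta(2)=0$. The trajectory $x^0$ moves linearly to $z'$ during $[0,2]$ and equals $z'+\zeta\one$ afterwards. It is a schedule. Its reference $r^0$ satisfies $|r^0|\ge1-3\sigma$ after time $2$. Let $\phi^0$ be the response of the law.

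\emph{Step 2: an alternative with the same past.} Fix any $T\ge2+H+1/\sigma$. Let $x=x^0$ until $T-1/\sigma$. On $[T-1/\sigma,T]$, let $\theta$ increase linearly from $0$ to $1$, and solve
\[
x=(1-\theta)z'+(\theta\av z+\zeta+e)\one,\qquad \dot e=\eps\bigl(F(x^0)-F(x)\bigr),
\]
starting from $e=0$. Then $x$ generates $r^0$ up to time $T$.

As long as $x\in J^N$, we have $|e|\le2\eps\lambda\theta/\sigma\le c\theta/4$. The entries of $(1-\theta)z'+\theta\av z\one$ have distance at least $c\max\{\eta,\theta\}$ from the boundary of $J$. Hence $x$ never reaches that boundary during this interval. Its inputs are bounded by $(1-2\sigma)+\sigma W+3\eps\lambda\le1$.

At time $T$, the vector $x$ is balanced at a level within $K\eta$ of $\av z$. Now raise all entries with slope $1-2\sigma$ until they reach $\hi$, at a time $T'\le T+2$, and hold them there. This completes a schedule. Its reference $r$ agrees with $r^0$ on $[0,T]$ and satisfies
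\[
|r|\ge1-3\sigma\ \text{ on }[T-H,T'],\qquad
\Bigl|\int_{T-H}^{T'}r-(\hi-\av z)\Bigr|\le K\eta .
\]

\emph{Step 3: every unit must keep headroom.} Let $\phi$ be the response to $r$. The preview condition gives $\phi(T-H)=\phi^0(T-H)$. By Lemma~\ref{lemfreeze},
\[
\av{|\phi(T')-\phi^0(T-H)-(\hi-\av z)\one|}\le K\Delta .
\]
Since $\phi_i(T')\le\hi+d$ and $T$ was arbitrary,
\begin{equation}\label{headroom}
\av{(\phi^0(t)-(\av z+d)\one)_+}\le K\Delta\qquad\text{for all large }t.
\end{equation}

\emph{Step 4: energy balance.} The $f_i$ are nondecreasing and Lipschitz, so \eqref{headroom} gives $F(\phi^0)\le\bar f(\av z+d)+K\Delta$ for all large $t$. Also $F(x^0)\ge F(z)-K\eta$. The function $\av{\phi^0-x^0}$ is bounded, so its derivative \eqref{energy} cannot stay above a positive constant. Therefore $F(z)\le\bar f(\av z+d)+K\Delta$. By \eqref{zchoice}, $\mu(d_1-d)\le K\Delta$.
\end{proof}

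The second bound does not involve the overload. It holds because the reference does not reveal how much energy the schedule has lost.

\begin{Lemma}\label{lemlow2}
In the viscous case, a law with finite preview $H$ and margin $d$ satisfies $d\ge Wb-\eps\lambda(H+4)$. If the inputs of schedules are unrestricted, then $d\ge Wb-\eps\lambda H$.
\end{Lemma}

\begin{proof}
Assume $d\le1$. By \eqref{indices}, there is $z\in[-W/2,W/2]^N$ with $\av z=Wb$ and $\av{az}=0$. Fix $\eta\in(0,1)$. For small $\sigma>0$, put $T=(1-\eta)/\sigma$ and define on $[0,T]$
\[
x^\pm(t)=\phi_c\one\pm\bigl(\sigma tz+e(t)\one\bigr),\qquad \dot e=-\eps e-\sigma Wb,\quad e(0)=0.
\]
Both trajectories generate the constant reference $\eps\phi_c$. For $\sigma$ small enough, $T>H$, the speeds are at most $\frac12$, and $|e|\le\sigma Wb/\eps\le\eta W/2$. Thus $x^\pm\in J^N$ and $\av{x^+-x^-}(T)\ge2Wb-2\eta$.

During $[T,T+h]$, move $x^-$ linearly to $\hi\one$ and $x^+$ linearly to $\lo\one$, and then hold them. Without input restrictions these are schedules for every $h>0$. With ratings they are schedules if $h=2$ and $\eps\lambda\le\frac12$. If $\eps\lambda>\frac12$, the first claim is trivial.

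The responses $\phi^\pm$ agree until $T-H$, so \eqref{energy} gives $|\av{\phi^--\phi^+}(T)|\le2\eps\lambda H$. At time $T+h$, we have $\av{\phi^--x^-}\le d$ and $\av{\phi^+-x^+}\ge-d$. Using \eqref{energy} on $[T,T+h]$ yields
\[
2d\ge\av{x^+-x^-}(T)-2\eps\lambda H-4\eps\lambda h.
\]
Let $\eta\to0$, and in the unrestricted case also $h\to0$.
\end{proof}

The third bound is the cost of grouping. It holds even with complete foresight.

\begin{Lemma}\label{lemlow3}
In the viscous case, a $\pi$-balanced law with any preview, overload $\nu$ and margin $d$ satisfies $d\ge Wg(\pi)-K\sqrt{\nu+\eps}$.
\end{Lemma}

\begin{proof}
Put $\Delta=\sqrt{\nu+\eps}$. We may assume $d\le1$, $\Delta<W$ and $\eps\lambda\le\frac12$. The function $L_\pi-L$ is convex between consecutive vertices of $L$, so its maximum is attained at a vertex $q$. Choose $v\in\{0,1\}^N$ with $\av v=q$ and $\av{av}=L(q)$.

Consider a schedule $x$ that moves to $\lo\one$ and then repeats the following three phases. All motions in these phases have speed $1-\eps\lambda$.
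\begin{enumerate}
\item The units with $v_i=1$ rise by $W-\Delta$, while the others stay fixed.
\item For a time $1/\Delta$, a common triangular wave is added to all units. It has values in $[0,\Delta]$ and vanishes at both ends.
\item The first phase is reversed.
\end{enumerate}

Let $[t_0,t_1]$ be a first phase, and put $p=\phi(t_1)-\phi(t_0)$. The input bound gives $p_i\le W+K\Delta$, and \eqref{energy} gives $\av p\ge Wq-K\Delta$. Let $h=\phi(t_1)-(\lo-d)\one$. The margin condition at $t_1$ and $t_0$ gives $h\ge0$ and $h\ge p$. Hence $\min\{h/W,\one\}$ is a $\pi$-balanced vector in $[0,1]^N$ with mean at least $q-K\Delta$. As $L_\pi$ is nondecreasing with slopes at most $a_N$,
\[
\av{a\phi(t_1)}\ge\lo-d+WL_\pi(q)-K\Delta.
\]

In the second phase, $|r|\ge1-2\eps\lambda$ and $|\int_{t_1}^tr|\le K\Delta$. Lemma~\ref{lemfreeze} gives $\av{|\phi(t)-\phi(t_1)|}\le K\Delta$. Moreover, $\av{ax}\le\lo+WL(q)+\Delta$. Throughout this phase, therefore,
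\[
F(\phi)-F(x)\ge Wg(\pi)-d-K\Delta.
\]
The other two phases last at most $4$ time units together, and there $F(\phi)-F(x)\ge-2\lambda$. These estimates hold in every cycle, and $\av{\phi-x}$ is bounded. By \eqref{energy}, $(Wg(\pi)-d-K\Delta)/\Delta\le8\lambda$.
\end{proof}

\subsection{Control design}

We first choose the groups. The next lemma says that a single friction threshold reduces the cost of grouping to the level of the bound in Lemma~\ref{lemlow2}. All of this subsection concerns the viscous case.

\begin{Lemma}\label{lemtwo}
We have $b\le G\le2b$. If $G>b$, there is a partition $\pi_2=\{\{1,\dots,k\},\{k+1,\dots,N\}\}$ with $g(\pi_2)\le b$.
\end{Lemma}

\begin{proof}
Let $\Gamma(q)=q-L(q)$, $q^*=\frac12+b$ and $s=b/(1-2b)$. The function $\Gamma$ is concave, vanishes at $0$ and $1$, and satisfies $0\le\Gamma(q)\le q$ and $\Gamma(q^*)=b$. Thus $G\ge b$. Concavity gives
\begin{equation}\label{concave}
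\Gamma(q)\le2bq\quad(q\ge q^*),\qquad \Gamma(q)\le2s(1-q)\quad(q\le q^*).
\end{equation}
Since $\min\{q,2s(1-q)\}\le2b$, it follows that $G\le2b$.

Suppose $G>b$. The interval $U=\{\Gamma>b\}$ contains a vertex and does not contain $q^*$. For a split at $k$, the function $\Lambda(q)=q-L_{\pi_2}(q)$ is the linear interpolant of $\Gamma$ at $0,q_k,1$. We must show $\Gamma-\Lambda\le b$ at all vertices. This is automatic at $q_k$ and outside $U$. We will choose $q_k\in U$, so that
\begin{equation}\label{tent}
\Lambda(q)\ge bq\qquad(q\le q_k).
\end{equation}

If $U$ lies to the right of $q^*$, let $q_k$ be its last vertex. Then \eqref{concave} and \eqref{tent} give $\Gamma(q)-\Lambda(q)\le bq\le b$ at every vertex in $U$.

If $U$ lies to the left of $q^*$, let $q_k$ be its first vertex with $\Gamma(q_k)\ge s(1-q_k)$. If there is none, take its last vertex. At a vertex $q>q_k$ in $U$,
\[
\Lambda(q)\ge s(1-q)\ge\Gamma(q)/2,
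\]
so $\Gamma(q)-\Lambda(q)\le G/2\le b$. At a vertex $q<q_k$ in $U$, we have $\Gamma(q)<s(1-q)\le s(1-\Gamma(q))$, and hence $(1-b)\Gamma(q)\le b$. By \eqref{tent}, $\Lambda(q)\ge b\Gamma(q)$. Thus again $\Gamma(q)-\Lambda(q)\le b$.
\end{proof}

When $G=b$, we let $\pi_2$ be the partition with one group. Then $g(\pi_2)\le b$ in all cases. For more groups we adapt the usual argument for polygonal approximation of convex functions \citep[see][]{rote}.

\begin{Lemma}\label{lemk}
Let $A\ge2$, and let $g_k$ be the minimum of $g(\pi)$ over partitions with at most $k$ groups. The supremum of $g_k$ over all fleets with $a_N\le A$ satisfies
\[
\frac1{100}\min\Bigl\{\frac1k,\frac{\log A}{k^2}\Bigr\}\le\sup g_k\le4\min\Bigl\{\frac1k,\frac{\log(1+A)}{k^2}\Bigr\}.
\]
\end{Lemma}

\begin{proof}
For a set $S=\{i,\dots,j\}$ of consecutive units, let $\gamma(S)$ be the largest vertical distance between $L$ and its chord over $S$. For a partition into such sets, $g(\pi)=\max_S\gamma(S)$. With $m(S)=\sum_{l\in S}w_l(1+a_l)$,
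\[
\gamma(S)\le\sum_{l\in S}w_l(a_l-a_i)\le m(S)\min\Bigl\{1,\log\frac{1+a_j}{1+a_i}\Bigr\}.
\]
Given $\delta>0$, form groups from left to right, closing a group when its next unit would make $\gamma$ exceed $\delta$. Suppose that more than $k$ groups result. Enlarge each of the first $k$ by its next unit. The enlarged sets have $\gamma>\delta$, their values of $m$ sum to at most $4$, and their logarithms telescope to at most $\log(1+A)$. Hence $k\delta<4$, and $k\sqrt\delta<2\sqrt{\log(1+A)}$ by the Cauchy--Schwarz inequality. This proves the upper bound.

For the lower bound, take $N=2k+3$, $a_j=a_1A^{(j-1)/N}$ and $w_j=1/(Na_j)$, with $a_1$ fixed by $\sum_jw_j=1$. Then $\av a=1$, $a_1\le1$ and $a_N\le A$. For a partition $\pi$ with at most $k$ groups, let
\[
\Psi(c)=\max_q\bigl(cq-L(q)\bigr)-\max_q\bigl(cq-L_\pi(q)\bigr).
\]
Then $0\le\Psi\le g(\pi)$. The first maximum equals $\av{(c\one-a)_+}$, and the second has kinks only at the group means. One of the intervals $(a_{j-1},a_{j+1})$, $j=2,4,\dots,2k+2$, contains no group mean. On that interval, $\Psi$ has just one kink, where its slope increases by $w_j$. At one of the two endpoints, therefore,
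\[
\Psi\ge\frac{w_j(a_j-a_{j-1})}2=\frac{1-A^{-1/N}}{2N}\ge\frac{\min\{1,(\log A)/N\}}{4N}.
\]
Finally, $N\le5k$.
\end{proof}

Next we turn a schedule into a grouped trajectory without increasing its speed appreciably. Call a matrix $Q$ \emph{mixing} if it is nonnegative, $Q\one=\one$, $\av{Qz}=\av z$ for all $z$, and its rows agree within each group of $\pi$. The following lemma is a rearrangement argument of the kind used in majorization \citep{marshall}.

\begin{Lemma}\label{lemmix}
If the entries of $z$ lie in an interval $J'$ of length $W'$, there is a mixing matrix $Q$ with $|\av{aQz}-\av{az}|\le W'g(\pi)$.
\end{Lemma}

\begin{proof}
Divide $[0,1]$ into intervals $U_j$ of lengths $w_j$, in decreasing order of $z_j$. Divide it also into intervals $V_S$ whose lengths are the weights of the groups $S$, in increasing order of mean friction. For $i\in S$, put $Q_{ij}=|V_S\cap U_j|/|V_S|$. This matrix is mixing.

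Let $v^s$ be the indicator of $\{j:z_j>s\}$, and put $q=\av{v^s}$. The corresponding intervals $U_j$ fill $[0,q]$, so
\[
\av{aQv^s}=L_\pi(q)\le L(q)+g(\pi)\le\av{av^s}+g(\pi).
\]
Since $z=(\min J')\one+\int_{J'}v^s\,ds$, we get $\av{aQz}\le\av{az}+W'g(\pi)$. Applying this construction to $-z$ gives a mixing matrix $Q'$ with $\av{aQ'z}\ge\av{az}-W'g(\pi)$. A convex combination of $Q$ and $Q'$ satisfies both inequalities.
\end{proof}

\begin{Lemma}\label{lemblock}
Let $x:[0,T]\to(J')^N$ generate $r$ and satisfy $|\dot x_i|\le\rho$, where $J'$ has length $W'$. Suppose
\[
\eps T\le1,\qquad 0<R\le T/2,\qquad D\ge W'\bigl(g(\pi)+4R/T\bigr),\qquad |y-\av{x(0)}|\le D.
\]
Then some $\pi$-balanced trajectory $\phi$ generates $r$, starts at $y\one$, and ends at $y'\one$ with $|y'-\av{x(T)}|\le D$. Moreover,
\[
\phi_i\in J'_{D+\eps TW'},\qquad |\dot\phi_i|\le\rho+W'/R+\eps(D+2W').
\]
\end{Lemma}

\begin{proof}
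Let $p$ be the probability density on $[0,T]$ proportional to $\exp(\eps t)$. Since $\eps T\le1$, we have $p\le2/T$. Choose $Q$ by Lemma~\ref{lemmix} for the vector $\int_0^Tx\,p\,dt$. Put
\[
\theta(t)=\min\{1,t/R,(T-t)/R\},\qquad \xi=(1-\theta)\av x\one+\theta Qx.
\]
Then $\xi\in(J')^N$ is $\pi$-balanced, is balanced at both ends, and satisfies $\av\xi=\av x$ and $|\dot\xi_i|\le\rho+W'/R$. Define
\[
\phi=\xi+e\one,\qquad \dot e=-\eps e+\eps\av{a(x-\xi)},\qquad e(0)=y-\av{x(0)}.
\]
Direct substitution shows that $\phi$ generates $r$. Since $|\av{a(x-\xi)}|\le W'$, we have $|e|\le D+\eps TW'$ and $|\dot e|\le\eps(D+2W')$. This gives the two displayed bounds.

With $\beta=\exp(-\eps T)$,
\[
e(T)=\beta e(0)+(1-\beta)\int_0^T\av{a(x-\xi)}\,p\,dt.
\]
With $Qx$ in place of $\xi$, the integral has absolute value at most $W'g(\pi)$. The two trajectories differ only on a set of length $2R$, which changes the integral by at most $4W'R/T$. Hence $|e(T)|\le D$.
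\end{proof}

A law does not know the schedule behind its reference. The last lemma bounds the resulting uncertainty.

\begin{Lemma}\label{lemwidth}
If $z,z'\in J^N$ and $\av{z-z'}\ge2Wb$, then $\av{az}\ge\av{az'}$. Consequently, two schedules whose references agree on $[0,t]$ satisfy $|\av{x(t)-x'(t)}|\le2Wb$.
\end{Lemma}

\begin{proof}
The vector $v=\frac12\one+(z-z')/(2W)$ lies in $[0,1]^N$ and has mean at least $\frac12+b$. Thus $\av{av}\ge\frac12$, which is the first claim. The second follows from \eqref{energy}.
\end{proof}

We now define three laws. The next subsection verifies that they are well defined in their respective regimes.

\medskip\noindent\textbf{Law A (intermediate preview).} Put
\[
R=4/\nu,\qquad D=W\bigl(\max\{b,g(\pi)\}+4R/H\bigr),\qquad d=D+\eps HW.
\]
Let $X_n$ be the set of values $\av{x(nH)}$ over all schedules $x$ that generate $r$ on $[0,nH]$. At time $nH$ the fleet is at a balanced state $y_n\one$, and the preview reveals $X_{n+1}$.

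Let $\mathcal B_n$ be the set of $\pi$-balanced trajectories on $[nH,(n+1)H]$ that generate $r$, start at $y_n\one$, end balanced, stay in $J_d^N$ and have overload $\nu$. Among those whose final level $y_{n+1}$ satisfies
\begin{equation}\label{terminal}
|y_{n+1}-s|\le D\qquad\text{for all }s\in X_{n+1},
\end{equation}
the law follows the one of least $L^2$ norm.

\medskip\noindent\textbf{Law B (long preview).} Put $M=H/3$. For each $n\ge0$, select a schedule $x^n$ that generates $r$ on $[0,(n+1)M]$, using only this part of $r$. On $[nM,(n+1)M]$, with $\theta=t/M-n$, set
\begin{equation}\label{blend}
\tilde x=(1-\theta)x^n+\theta x^{n+1}+\tilde e\one,\qquad
\dot{\tilde e}=-\eps\tilde e-\av{x^{n+1}-x^n}/M,
\end{equation}
where $\tilde e$ is continuous and $\tilde e(0)=0$. The law applies Lemma~\ref{lemblock} to $\tilde x$ on successive intervals of length $T$, with
\[
T=(\eps\nu)^{-1/2},\quad R=4/\nu,\quad \delta=1/(\eps M),\quad J'=J_\delta,\quad D=W'\bigl(g(\pi)+4R/T\bigr).
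\]

\medskip\noindent\textbf{Law C (no ratings, no preview).} If $G=b$, use \eqref{common}. Otherwise take $\pi_2$ from Lemma~\ref{lemtwo}. Its groups have different mean frictions, because $g(\pi_2)<G$. For $s\in J$, let $\underline\ell(s)$ and $\overline\ell(s)$ be the minimum and maximum of $\av{az}$ over $z\in J^N$ with $\av z=s$. Explicitly,
\[
\underline\ell(\lo+Wq)=\lo+WL(q),\qquad \overline\ell(\hi-Wq)=\hi-WL(q).
\]
Outside $J$, set both functions equal to $s$. They are then nondecreasing and Lipschitz on $\R$. Solve
\begin{equation}\label{lawc}
\dot y=r-\eps m(y),\quad y(0)=\phi_c,\qquad
m(y)=\min\bigl\{\underline\ell(y+Wb),\max\{y,\overline\ell(y-Wb)\}\bigr\}.
\end{equation}
The state $\phi$ is the unique $\pi_2$-balanced vector with $\av\phi=y$ and $\av{a\phi}=m(y)$.

\subsection{Optimality analysis}

\begin{theorem}\label{th1}
Under Assumptions~\ref{as1} and~\ref{as2}, for every partition $\pi$, every finite $H$ and every $\nu\ge2\lambda\eps$,
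\[
d_1-K\bigl(\sqrt{\eps(1+H)}+\nu(1+H)\bigr)\le d^*(\pi,H,\nu,\eps)\le d_1.
\]
The upper bound is achieved by SOE balancing without preview.
\end{theorem}

\begin{proof}
The law \eqref{common} is $\pi$-balanced for every $\pi$. Apply Lemmas~\ref{lembal} and~\ref{lemlow1}.
\end{proof}

\begin{theorem}\label{th2}
Consider the viscous case under Assumption~\ref{as1}, and fix $w$, $a$, $J$ and $\pi$. Along any sequence of parameters $(\eps,\nu,H)$ with $\nu\to0$ and $\eps/\nu\to0$,
\[
\frac{d^*(\pi,H,\nu,\eps)}{W}\longrightarrow
\begin{cases}
G,&\text{if }\nu H\to0,\\
\max\{b,g(\pi)\},&\text{if }\nu H\to\infty\text{ and }\eps H\to0,\\
g(\pi),&\text{if }\eps H\to\infty.
\end{cases}
\]
For unrestricted laws the three limits are $G$, $b$ and $0$. One balanced group attains the first limit, and at most two attain the second. With at most $k$ groups, the best third limit is the number $g_k$ of Lemma~\ref{lemk}.
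\end{theorem}

\begin{proof}
In the first regime, $\nu(1+H)\to0$ and hence $\eps(1+H)\to0$. Theorem~\ref{th1} gives the limit. In the other regimes, the lower bounds follow from Lemmas~\ref{lemlow2} and~\ref{lemlow3}. It remains to check Laws A and B far enough along the sequence.

\emph{Second regime.} Eventually $\eps H\le1$ and $R\le H/2$. Suppose that $|y_n-s|\le D$ for all $s\in X_n$. This holds for $n=0$.

Take $s\in X_{n+1}$ and a schedule $x$ that realizes it. Then $\av{x(nH)}\in X_n$. Lemma~\ref{lemblock} applies on $[nH,(n+1)H]$ with $J'=J$ and $\rho=1+\eps\lambda$. The resulting trajectory stays in $J_d^N$, and its inputs are bounded by $1+\nu/4+K\eps\le1+\nu$. It therefore belongs to $\mathcal B_n$, and its final level lies in $[s-D,s+D]$.

The set $\mathcal B_n$ is convex. It is compact in the uniform norm by the Arzel\`a--Ascoli theorem, since its constraints are closed under uniform limits. Its final levels thus form a compact interval $Y$. We have shown that $Y$ meets each interval $[s-D,s+D]$ with $s\in X_{n+1}$. Any two of these intervals also meet, by Lemma~\ref{lemwidth} and $D\ge Wb$. Pairwise intersecting compact intervals have a common point. Hence \eqref{terminal} can be satisfied, and the induction continues.

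The choice made at time $nH$ uses $r$ only up to $(n+1)H$. So Law A has preview $H$, and its margin is
\[
W\Bigl(\max\{b,g(\pi)\}+\frac{16}{\nu H}+\eps H\Bigr).
\]

\emph{Third regime.} If $H=\infty$, use the preview $\eps^{-2}$ instead. The trajectory $\tilde x$ in \eqref{blend} is continuous and starts at $\phi_c\one$. It generates $r$, because $\dot{\tilde e}+\eps\tilde e$ cancels the term containing $\dot\theta$. We have $|\tilde e|\le\delta$ and $|\dot{\tilde e}|\le2/M$. Thus
\[
\tilde x\in J_\delta^N,\qquad |\dot{\tilde x}_i|\le1+\eps\lambda+3/M.
\]
Along the sequence, $\delta\to0$, $\eps T\to0$ and $R/T\to0$. Lemma~\ref{lemblock} therefore applies to the first interval, and its conclusion supplies the hypothesis for the next.

The restriction of $\tilde x$ to $[0,t]$ uses $r$ only up to $t+2M$. Eventually $T\le1/\eps\le M$, so Law B has preview $H$. Eventually also $W'\le2$, so its inputs are bounded by $1+\nu/2+K\eps\le1+\nu$. Its margin $\delta+D+\eps TW'$ tends to $Wg(\pi)$.

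The last assertions follow from Lemma~\ref{lemtwo} and from $g(\pi)=0$ for the partition into singletons.
\end{proof}

\begin{theorem}\label{th3}
Consider the viscous case with no input bounds on schedules or laws. For every $\eps>0$, the least margin of a law without preview is exactly $Wb$, and Law C attains it with at most two balanced groups. The least margin of the balancing law \eqref{common} is exactly $WG$.
\end{theorem}

\begin{proof}
The margin estimate in Lemma~\ref{lembal} does not use the ratings. To see that it is sharp, hold a schedule at a vector $z$ with $\av{(a-\one)z}=WG$. The error $e=\psi-\av x$ satisfies $\dot e=\eps(\av{(a-\one)x}-e)$ and tends to $WG$. Moving the schedule quickly to $\hi\one$ then brings $\psi$ arbitrarily close to $\hi+WG$.

Lemma~\ref{lemlow2} gives the lower bound $Wb$ for all laws. It remains to check Law C when $G>b$. Put $d=Wb$. We claim that
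\begin{equation}\label{sandwich}
\overline\ell(y-d)\le m(y)\le\underline\ell(y+d).
\end{equation}
It suffices to compare the outer terms. If $y\pm d\in J$, use Lemma~\ref{lemwidth}. Otherwise use monotonicity and the fact that $\underline\ell=\overline\ell$ outside $J$. At $y=\phi_c$ both outer terms equal $\phi_c$, so the law starts at $\phi_c\one$.

Let the schedule $x$ generate $r$, and put $e=y-\av x$. Then $\dot e=\eps(\av{ax}-m(y))$. If $e>d$, then \eqref{sandwich} gives $m(y)\ge\overline\ell(\av x)\ge\av{ax}$. The case $e<-d$ is symmetric. Hence $|e|\le d$ and $y\in J_d$.

If $m(y)=y$, then $\phi=y\one\in J_d^N$. If $m(y)>y$, then $m(y)=\overline\ell(y-d)$ and $y-d\in J$. Since $g(\pi_2)\le b$, there is a $\pi_2$-balanced $z\in J^N$ with
\[
\av z=y-d,\qquad \av{az}\ge\overline\ell(y-d)-d.
\]
The vectors $y\one$ and $z+d\one$ lie in $J_d^N$ and have mean $y$. Their losses lie on opposite sides of $m(y)$. By uniqueness, $\phi$ is a convex combination of them, so $\phi\in J_d^N$. The case $m(y)<y$ is symmetric.
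\end{proof}

\begin{Remark}
A centered window with margin $cW$ fits in $[0,1]$ exactly when $W\le1/(1+2c)$. Since $G<1$ and $b<\frac12$, balancing always supports a window wider than $\frac13$. In Theorem~\ref{th3}, and in the second limit of Theorem~\ref{th2}, two groups always support a window wider than $\frac12$. For two units with $a_1=0$, we have $G=w_1$ and $b=w_1/2$. Thus the factor two in Lemma~\ref{lemtwo} is attained, and letting $w_1\to1$ shows that $\frac13$ and $\frac12$ are sharp.
\end{Remark}

\section{Numerical example}\label{secex}

We evaluate the formulas for the four flywheels of \citet{liu}. Table~\ref{tab} lists them in increasing order of friction rate.

\begin{table}[h]
\centering
\caption{Fleet parameters.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Unit & Capacity (kJ) & Loss at full speed (W) & $w_i$ & $a_i$\\ \hline
1 & 936 & 1296 & 0.4613 & 0.7483\\
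2 & 405 & 850.5 & 0.1996 & 1.1349\\
3 & 288 & 608 & 0.1419 & 1.1409\\
4 & 400 & 1000 & 0.1971 & 1.3510\\ \hline
\end{tabular}
\end{table}

The interior vertices of the Lorenz curve are $(0.4613,0.3452)$, $(0.6609,0.5717)$ and $(0.8029,0.7337)$. Hence $G\approx0.1161$ and $b\approx0.0977$. Lemma~\ref{lemtwo} selects $\pi_2=\{\{1\},\{2,3,4\}\}$, with $g(\pi_2)\approx0.0267$.

For $J=[0.1,0.9]$, balancing has margin about $0.093$, which is the optimal limit in the first regime of Theorem~\ref{th2}. In the second regime, the two groups reduce the limit to about $0.078$, and controlling all four units separately gains nothing further. In the third regime, the same two groups need about $0.021$, while the groups $\{1\},\{2,3\},\{4\}$ need about $0.0004$.

\section{Conclusion}\label{seccon}

For a FESMS with heterogeneous friction and ratings proportional to capacities, the common SOE trajectory is asymptotically optimal among all dispatch laws when friction and spare power have little effect over the preview and one discharge time. For viscous friction, two balanced groups are asymptotically optimal when the preview is long enough to redistribute energy but short compared with the friction time. With longer previews, the cost of any grouping is the distance between its Lorenz curve and that of the fleet.

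These are worst-case results for lossless conversion and references without ramp limits. We have not determined the optimal margin at the transition scales, where $\nu H$ or $\eps H$ has a finite positive limit. Laws A, B and C are stated in centralized form, and their implementation over a switching network is not treated here.

\begin{thebibliography}{99}

\bibitem[Al Taha et al.(2023)]{altaha}
Al Taha, F., Vincent, T., and Bitar, E. (2023). A multi-battery model for the aggregate flexibility of heterogeneous electric vehicles. arXiv:2304.06769.

\bibitem[Cai and Hu(2016)]{caihu}
Cai, H. and Hu, G. (2016). Distributed control scheme for package-level state-of-charge balancing of grid-connected battery energy storage system. \textit{IEEE Transactions on Industrial Informatics}, 12(5):1919--1929.

\bibitem[Elsaadany and Almassalkhi(2026)]{elsaadany}
Elsaadany, M. and Almassalkhi, M. R. (2026). Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits. arXiv:2606.01562.

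\bibitem[Evans et al.(2019)]{evans}
Evans, M. P., Tindemans, S. H., and Angeli, D. (2019). Minimizing unserved energy using heterogeneous storage units. \textit{IEEE Transactions on Power Systems}, 34(5):3647--3656.

\bibitem[Hao et al.(2015)]{hao}
Hao, H., Sanandaji, B. M., Poolla, K., and Vincent, T. L. (2015). Aggregate flexibility of thermostatically controlled loads. \textit{IEEE Transactions on Power Systems}, 30(1):189--198.

\bibitem[Li et al.(2019)]{li}
Li, S., Shetty, A., Poolla, K., and Varaiya, P. (2019). Optimal resource procurement and the price of causality. arXiv:1906.02907.

\bibitem[Liu et al.(2020)]{liu}
Liu, H., Gao, H., Guo, S., and Cai, H. (2020). Distributed dual objective control of a flywheel energy storage matrix system under jointly connected communication network. arXiv:2012.04950.

\bibitem[Madjidian et al.(2016)]{madjidian}
Madjidian, D., Roozbehani, M., and Dahleh, M. A. (2016). Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies. arXiv:1611.03765.

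\bibitem[Marshall et al.(2011)]{marshall}
Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd edition. Springer.

\bibitem[Morstyn et al.(2015)]{morstyn}
Morstyn, T., Hredzak, B., and Agelidis, V. G. (2015). Distributed cooperative control of microgrid storage. \textit{IEEE Transactions on Power Systems}, 30(5):2780--2789.

\bibitem[Rote(1992)]{rote}
Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \textit{Computing}, 48:337--361.

\bibitem[Sanandaji et al.(2014)]{sanandaji}
Sanandaji, B. M., Hao, H., Poolla, K., and Vincent, T. L. (2014). Improved battery models of an aggregation of thermostatically controlled loads for frequency regulation. \textit{Proceedings of the American Control Conference}.

\bibitem[Zachary et al.(2021)]{zachary}
Zachary, S., Tindemans, S. H., Evans, M. P., Cruise, J. R., and Angeli, D. (2021). Scheduling of energy storage. \textit{Philosophical Transactions of the Royal Society A}, 379(2202).

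\bibitem[Zhang et al.(2026)]{zhang26}
Zhang, Y., Liu, Z., Wang, F., and Chen, Z. (2026). Distributed cooperative control with prescribed performance of BESSs with a unified discharge constrain for power allocation under dynamic load. arXiv:2609.22889.

\end{thebibliography}
\end{document}
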